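# The Noise Floor of Iterative Classroom Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small an error a teacher can maintain in a classroom of $N$ Langevin learners in dimension $d$, when all of them receive the same example in each round. We prove an explicit lower bound that holds for arbitrary learning rates and is computed by scaling a Cauchy-type matrix. It is always attained up to an absolute constant. It is asymptotically exact when the learning rates are equal, when the steps are small and the rates have bounded ratio, and when $N\gg d$. For small steps it is within a factor $13/12+o(1)$ of $\frac{d}{\beta\gamma^2}\cdot\frac{Nd}{N+d+1}$ whatever the rates are, where $\beta$ is the inverse temperature and $\gamma$ bounds the length of the examples. The principal-component teacher of Yeo et al. (2019) turns out to be asymptotically optimal for equal rates. For unequal rates it can lose a factor proportional to their ratio, and we show how to reweight it. We also quantify the gain from partitioning the classroom.

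## 1 Introduction

In machine teaching, a teacher who knows a target model selects training data that lead a given learning algorithm to that model (Zhu et al. 2018). Noisy learners keep drifting away from the target, so the teacher has to keep correcting them. We call the error that remains in the long run the *noise floor*.

**Individual teaching.** Liu et al. (2017) showed that a teacher who observes a gradient learner can make it converge linearly. Later work considers a learner who forgets (Liu et al. 2018) and a teacher with an inaccurate model of the learner (Devidze et al. 2020). Lessard, Zhang and Zhu (2019) study optimal teaching of one noiseless learner as a control problem.

**Classroom teaching.** Zhu, Liu and Lopes (2017) considered one training set shared by several batch learners. Yeo et al. (2019) introduced the iterative version. Their teacher shows the top principal component of the students' errors, weighting student $j$ by a contraction coefficient $\alpha_j$. Their Theorem 5 treats stochastic gradient Langevin dynamics (SGLD) learners with rates $\eta_j$. Its proof bounds the noise floor by

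$$
\frac{2\eta_{\rm avg}\,d\min\{d,N\}}{\beta\,\alpha_{\min}}\;\asymp\;\frac{\eta_{\rm avg}}{\eta_{\min}}\cdot\frac{d\min\{d,N\}}{\beta\gamma^2}. \tag{1}
$$

More recent work on multiple learners gives each learner its own target and examples (Zhang et al. 2023). We know of no improvement of (1), and of no lower bound for this problem.

### Overview of our Approach

Noise feeds two quantities: the students' squared errors, and the squared inner products between their error vectors. The teacher must remove the first quantity as fast as it arrives. We show that doing so forces her to remove the second at a definite rate. But noise supplies the second quantity at a rate proportional to the current error. Hence the error cannot be small. The equality case of this argument identifies the right teacher.

Bounding all policies through the drift of polynomial potentials is an idea from queueing theory (Bertsimas, Paschalidis and Tsitsiklis 1994; Kumar and Kumar 1994). Our use of Jensen's inequality resembles the age-of-information bound of Kadota et al. (2018). Our upper bound uses the convex-optimization view of Langevin algorithms (Durmus, Majewski and Miasojedow 2019). Related matrix recursions occur in low-rank error feedback (Vogels, Karimireddy and Jaggi 2019; Moayedikia 2026).

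**Contributions.** Theorem 1 is a non-asymptotic lower bound for all adaptive teachers who use correct labels and examples of length at most $\gamma$. Theorem 2 matches it. Together they show that the dependence of (1) on $d$ and $N$ has the right order and that the factor $\eta_{\rm avg}/\eta_{\min}$ can be removed. They also give the exact constant in three regimes. We then give lower bounds for arbitrary labels, projected learners and partitioned classrooms.

## 2 The Model

**Notation.** Let $n=\min\{d,N\}$ and $m=\max\{d,N\}$. The subscripts min, max and avg range over the students. We write $e_1(A)$ for a unit top eigenvector of $A$, with ties broken by a fixed Borel rule. The letter $C$ denotes absolute constants.

**Classroom.** Student $j\in[N]$ has a learning rate $\eta_j>0$ and a deterministic initial state $w_j^0\in\mathbb R^d$. On receiving $(x^t,y^t)$, the student performs the SGLD update

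$$
w_j^{t+1}=\mathrm{Proj}_{\mathcal W}\Big(w_j^t-\eta_j\big(\langle w_j^t,x^t\rangle-y^t\big)x^t+\sqrt{2\eta_j/\beta}\;\xi_j^t\Big).
$$

The $\xi_j^t$ are independent standard Gaussian vectors, drawn after the example is chosen. In Yeo et al., $\mathcal W$ is a ball, and (1) does not depend on its radius. We take $\mathcal W=\mathbb R^d$ except in Section 4.2.

**Teacher.** The teacher knows the target $w^*$, all parameters and the entire past, and she may randomize. Fix a magnitude $\gamma\le\eta_{\max}^{-1/2}$. A teacher is *admissible* if $y^t=\langle w^*,x^t\rangle$ and $\|x^t\|\le\gamma$ for all $t$.

For a feature space of radius $D_{\mathcal X}$, the static magnitude of Yeo et al. is $\gamma=\min\{D_{\mathcal X},\eta_{\max}^{-1/2}\}$. With this choice, every teacher who labels correctly is admissible when $\eta_{\max}D_{\mathcal X}^2\le1$.

**Parameters.** Put

$$
g_j=\eta_j\gamma^2,\qquad \alpha_j=g_j(2-g_j),\qquad \mu_j=\frac{g_j}{2-g_j},\qquad h=g_{\max}\le1,\qquad \kappa=\frac{\eta_{\max}}{\eta_{\min}}.
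$$

**Teaching objective.** The noise floor of a teacher is

$$
\mathcal E=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big[\frac1N\sum_{j=1}^N\|w_j^t-w^*\|^2\Big].
$$

If the expected squared error is at most $\epsilon$ at all large times, for the class on average or for every student, then $\mathcal E\le\epsilon$.

## 3 Classroom Teaching under Noise

**Balancing weights.** For a positive vector $c\in\mathbb R^N$, let $r_j=\sum_i\frac{2\mu_i}{\mu_i+\mu_j}c_i$. The equations

$$
(1+\mu_j)\,c_j\big[(d+1)c_j+r_j\big]=\frac1N,\qquad j\in[N], \tag{2}
$$

form a symmetric matrix scaling problem (Marshall and Olkin 1968). They have a unique positive solution $c^*$, which can be found by convex minimization. All proofs are in the Appendix.

**Theorem 1.** *Every admissible teacher has*

$$
\mathcal E\;\ge\;\mathcal E^*:=\frac{d^2}{\beta\gamma^2}\Big[\Big(\sum_jc_j^*\Big)^2+\Big(\sum_j\mu_jc_j^*\Big)^2\Big]+\frac{d\,\eta_{\rm avg}}{\beta}.
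$$

This bound depends only weakly on the learning rates.

**Proposition 1.** *Let $H=\frac{d}{\beta\gamma^2}\cdot\frac{Nd}{N+d+1}$. For equal rates, $\mathcal E^*=\frac{1+\mu^2}{1+\mu}H+\frac{d\eta}{\beta}$. For arbitrary rates,*

$$
\frac{12}{13}\Big(1-\frac h2\Big)H\;\le\;\mathcal E^*-\frac{d\,\eta_{\rm avg}}\beta\;\le\;(1+h^2)H .
$$

Since $Nd/(N+d+1)\ge n/3$, the term $d\eta_{\rm avg}/\beta$ is at most $3hH$.

**Teaching protocol.** We use the construction of Yeo et al. with the weights left free. Their teacher, with static magnitude, is CT($\alpha$).

> **Algorithm 1: CT($c$), for positive weights $c$.** In each round $t$:
> 1. Observe the students and form $W^t=\sum_jc_j(w_j^t-w^*)(w_j^t-w^*)^\top$.
> 2. Show the example $x^t=\gamma\,e_1(W^t)$ with label $y^t=\langle w^*,x^t\rangle$.

**Theorem 2.**

*(i) CT($c^*$) has $\mathcal E\le\big(1+C\kappa^5(m^{-1/4}+h^{1/2})\big)\mathcal E^*$. For equal rates it has $\mathcal E\le(1+Cm^{-1/4})\mathcal E^*$ for every $h\le 1$.*

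*(ii) Let $N\ge d$ and $\rho=(d+1)/N$. The teacher who cycles through an orthogonal basis of examples of length $\gamma$ has $\mathcal E\le\big(1+13\rho\ln(1+1/\rho)\big)\mathcal E^*$.*

*(iii) The unweighted teacher CT($\mathbf 1$) always has $\mathcal E\le\frac{2}{2-h}\cdot\frac{dn}{\beta\gamma^2}\le13\,\mathcal E^*$.*

**Remark 1.** The highest temperature at which an admissible teacher can keep the floor below $\epsilon$ is therefore $\beta^{-1}=\Theta(\gamma^2\epsilon/(dn))$, with absolute constants. For equal rates, CT($\alpha$) coincides with CT($c^*$), so it is asymptotically optimal as $N+d\to\infty$.

**Choice of weights.** The weights $\alpha_j$ maximize the progress made in one round, and so they favor fast students. The loss that this causes in (1) can really occur.

**Proposition 2.** *Fix $\kappa\ge1$, and let $N=2$ and $\eta_1=\kappa\eta_2=\gamma^{-2}$. As $d\to\infty$, the floor of CT($\alpha$) is at least $\kappa/32-o(1)$ times the floor of CT($\mathbf 1$).*

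## 4 Robustness of the Lower Bound

### 4.1 Arbitrary examples and labels

Here the teacher may use examples of any length and may label them incorrectly.

**Theorem 3.** *Let $N'=\sum_j\eta_j/\eta_{\max}$. Every teacher has*

$$
\mathcal E\ge\frac{d\,\eta_{\rm avg}}{\beta}\Big(1+\frac{N'd}{N'+d+1}\Big).
$$

The proof uses only that all the gradients are parallel to $x^t$. It therefore covers any differentiable loss of a linear predictor.

For equal rates and $\gamma=\eta^{-1/2}$, this bound equals $\mathcal E^*$. Longer examples and false labels then give no asymptotic advantage. In particular, for equal rates we have determined the asymptotically optimal floor among correctly labelling teachers for every $D_{\mathcal X}$.

### 4.2 Projected learners

Theorem 1 survives projection when the squared radius is large compared with $\kappa\mathcal E^*$.

**Theorem 4.** *Let $\mathcal W$ be the ball of radius $D_{\mathcal W}$ about the origin, and let $w^*=0$. Every admissible teacher has*

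$$
\mathcal E\ge\big(1-C\kappa\,\mathcal E^*/D_{\mathcal W}^2\big)\,\mathcal E^*.
$$

Theorem 2(iii) also holds with projection, for every radius and every $w^*\in\mathcal W$.

## 5 Classroom Partitioning

Yeo et al. propose splitting the class into $K$ groups, which costs the teacher $K$ examples per round. We consider fixed groups, each taught admissibly with the same bound $\gamma$. Define

$$
H_K=\frac{d}{\beta\gamma^2}\cdot\frac{Nd}{N+K(d+1)}.
$$

**Corollary 1.**

*(i) For equal rates, every partition has floor at least $\frac{1+\mu^2}{1+\mu}H_K+\frac{d\eta}\beta$. Groups of equal size attain this value up to a factor $1+o(1)$ as $N/K+d\to\infty$.*

*(ii) For arbitrary rates, every partition has floor at least $\frac{12}{13}(1-\frac h2)H_K$. Every partition into groups of equal size can be taught with floor at most $(1+o(1))H_K$, as $h\to0$ and $N/K+d\to\infty$ with $\kappa$ bounded.*

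In the regime of (ii), sorting the students by ability or prior knowledge gains at most a factor $13/12+o(1)$ over an arbitrary balanced partition. The number of groups matters much more: $H_K$ falls to $H/2$ at $K=2+N/(d+1)$.

## 6 Conclusion

We determined the optimal noise floor of admissible teaching up to an absolute constant for every classroom. We found its exact asymptotic value for equal rates, for small steps with bounded $\kappa$, and for $N\gg d$.

The exact constant remains open for unequal rates and large steps when $N=O(d)$. For unequal rates we also do not know the optimum over examples longer than $\eta_{\max}^{-1/2}$, where only Theorem 3 applies. Our sharp upper bounds are proved without projection.

## Appendix: Proofs

### A.1 Notation and basic lemmas

Put $u_j=\sqrt\beta\,\gamma\,(w_j-w^*)$. All squared errors below, including $\mathcal E$, $\mathcal E^*$ and $H$, are measured in the corresponding unit $1/(\beta\gamma^2)$. A round consists of a *gradient step* $u_j\to u_j^-$, followed by a *noise step* $u_j^-\to u_j^-+\sqrt{2g_j}\,\xi_j$.

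Let $q_j=1-g_j\in[0,1)$ and $\alpha_{ij}=1-q_iq_j$. Then $\alpha_{jj}=\alpha_j$ and $\alpha_{\min}\le\alpha_{ij}\le\alpha_{\max}\le\kappa\alpha_{\min}$. Since $q_j=\frac{1-\mu_j}{1+\mu_j}$,

$$
\frac{2g_i}{\alpha_{ij}}=(1+\mu_j)\frac{2\mu_i}{\mu_i+\mu_j},\qquad \frac{2g_j}{\alpha_j}=1+\mu_j. \tag{3}
$$

Given positive weights $c$, let $Z$ be the $d\times N$ matrix with columns $z_j=\sqrt{c_j}\,u_j$, and let $G=Z^\top Z$. Define

$$
\Phi=\sum_{i,j}\frac{G_{ij}^2}{\alpha_{ij}},\qquad a_j=\frac{c_j}{\alpha_j}\big(\|u_j\|^2-\|u_j^-\|^2\big),\qquad b_j=\|u_j^-\|^2+dg_j,
$$

$$
Q(a)=\Big(\sum_ja_j\Big)^2+\Big(\sum_jq_ja_j\Big)^2,\qquad a_j^*=dc_j(1+\mu_j),\qquad R=\sum_ja_j^*.
$$

We have $q_ja_j^*=dc_j(1-\mu_j)$. For $c=c^*$ this gives

$$
\mathcal E^*=\tfrac12Q(a^*)+dg_{\rm avg}\ge\tfrac12R^2+dg_{\rm avg}. \tag{4}
$$

**Lemma 1 (weights).** *System (2) has a unique positive solution $c$. It satisfies $c_{\max}\le8\kappa R/(Nd)$. For $J\subseteq[N]$,*

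$$
\sum_{j\in J}c_jr_j\ge\Big(\sum_{j\in J}c_j\Big)^2,\quad\text{with equality for }J=[N]. \tag{5}
$$

*Proof.* Substitute $\mu_jc_j=e^{\omega_j}$. Then (2) says that $\omega$ is a critical point of

$$
\sum_{i,j}\frac{e^{\omega_i+\omega_j}}{\mu_i+\mu_j}+\sum_j\Big(\frac{(d+1)e^{2\omega_j}}{2\mu_j}-\frac{\mu_j\omega_j}{N(1+\mu_j)}\Big).
$$

This function is strictly convex and coercive, so it has exactly one critical point. For (5), keep only the terms $i\in J$ in $r_j$ and symmetrize in $i,j$.

Let $S=\sum_jc_j$. Since $\mu_{\max}\le2\kappa\mu_{\min}$, every $r_j$ lies in $[S/(2\kappa),2S]$. If $c_i\le c_j$, it follows that $(d+1)c_i+r_i\le4\kappa[(d+1)c_j+r_j]$. Together with (2) and $0<\mu_i,\mu_j\le1$, this gives $c_j\le8\kappa c_i$. Finally, $R\ge Ndc_{\min}$. ∎

**Lemma 2 (noise step).** *In conditional expectation, the noise step raises $\|u_j\|^2$ by $2dg_j$, and raises $\langle u_i,u_j\rangle^2$ by*

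$$
2\big(1+(d+1)\delta_{ij}\big)(g_ib_j+g_jb_i).
$$

*For $c=c^*$, it raises $\Phi$ by $2b_{\rm avg}$.*

*Proof.* The first claim is immediate. Expanding Gaussian moments, the increase of $\langle u_i,u_j\rangle^2$ is $2g_j\|u_i^-\|^2+2g_i\|u_j^-\|^2+4dg_ig_j$ for $i\ne j$. For $i=j$ it is $4(d+2)g_j(\|u_j^-\|^2+dg_j)$.

Multiply by $c_ic_j/\alpha_{ij}$, sum, and use (3). The result is $2\sum_j(1+\mu_j)c_j[(d+1)c_j+r_j]\,b_j$. Now apply (2). ∎

**Lemma 3 (gradient step).** *Every admissible example lowers $\Phi$ by at least $Q(a)$. The example chosen by CT($c$) lowers it by exactly $Q(a)$.*

*Proof.* The case $x=0$ is trivial. Otherwise write $x=\gamma\sqrt\theta\,\hat x$ with $\|\hat x\|=1$ and $0<\theta\le1$. Let

$$
f_j=1-\theta g_j\in[q_j,1),\qquad v=Z^\top\hat x,\qquad G^\perp=G-vv^\top\succeq0.
$$

After the step, the Gram matrix has entries $G_{ij}^\perp+f_if_jv_iv_j$. Hence $a_j=(1-f_j^2)v_j^2/\alpha_j$, and $\Phi$ decreases by

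$$
2\sum_{i,j}\frac{1-f_if_j}{\alpha_{ij}}\,G_{ij}^\perp v_iv_j+\sum_{i,j}\frac{1-f_i^2f_j^2}{\alpha_{ij}}\,v_i^2v_j^2. \tag{6}
$$

The matrix with entries

$$
\frac{1-f_if_j}{\alpha_{ij}}=\theta+\theta(1-\theta)\sum_{k\ge0}(g_iq_i^k)(g_jq_j^k)
$$

is positive semidefinite. By the Schur product theorem, the first sum in (6) is nonnegative.

The function $\frac{1-st}{(1-s)(1-t)}=\frac1{1-s}+\frac1{1-t}-1$ increases in each of $s,t\in[0,1)$. Comparing its values at $(f_i^2,f_j^2)$ and $(q_i^2,q_j^2)$ gives

$$
\frac{1-f_i^2f_j^2}{\alpha_{ij}}\,v_i^2v_j^2\;\ge\;\frac{1-q_i^2q_j^2}{\alpha_{ij}}\,a_ia_j=(1+q_iq_j)\,a_ia_j.
$$

The right-hand sides sum to $Q(a)$.

For CT($c$) we have $\theta=1$, and $\hat x$ is an eigenvector of $ZZ^\top$. Then $Gv=\|v\|^2v$, so $G^\perp v=0$, and both estimates are equalities. ∎

### A.2 Proof of Theorem 1

Take $c=c^*$. Admissible gradient steps do not increase $\|u_j\|$, so all moments are finite at each time. Let a bar denote the expectation averaged over $t<T$. Sum Lemmas 2 and 3 over these rounds, and use $\Phi\ge0$ and the convexity of $Q$. This gives

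$$
Q(\bar a)\le2\bar b_{\rm avg}+\Phi^0/T. \tag{7}
$$

We may assume $\mathcal E<\infty$. Let $T\to\infty$ along a sequence realizing the lower limit. Put $E_j^t=\mathbb E\|u_j^t\|^2$, so that $\sum_{t<T}E_j^t=O(T)$. Squaring the inequality $E_j^{t+1}\le E_j^t+2dg_j$ and summing gives $(E_j^T)^2=O(T)$. In particular $E_j^T/T\to0$. Now

$$
\mathbb Ea_j^t=\frac{c_j}{\alpha_j}\big(E_j^t-E_j^{t+1}+2dg_j\big),\qquad \mathbb Eb_j^t=E_j^{t+1}-dg_j .
$$

Hence $\bar a\to a^*$ by (3), and $\bar b_{\rm avg}\to\mathcal E-dg_{\rm avg}$. The theorem follows from (7) and (4). ∎

### A.3 Proof of Proposition 1

For equal rates, (2) is solved by $c_j^{-2}=(1+\mu)N(N+d+1)$, which gives the formula.

In general, let $c=c^*$, $S=\sum_jc_j$, $\rho=(d+1)/N$ and $P=1-h/2$. Then $H=d^2/(1+\rho)$. Since $1/(1+\mu_j)=1-g_j/2$, system (2) implies

$$
P/N\le c_j\big[(d+1)c_j+r_j\big]\le1/N. \tag{8}
$$

Sum the right inequality over $j$, using (5) and $\sum_jc_j^2\ge S^2/N$. This gives $(1+\rho)S^2\le1$. The upper bound follows because $\mu_j\le h$.

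For the lower bound, order the students so that $r_1\le\dots\le r_N$. Let $S_k=c_1+\dots+c_k$ and $r_k'=S_{k-1}+S_k$, so that $\sum_{j\le k}c_jr_j'=S_k^2$. By (5), the partial sums of $c_j(r_j-r_j')$ are nonnegative and the full sum is zero. Summation by parts gives $\sum_jc_jr_j^2\le\sum_jc_jr_jr_j'$. By Cauchy–Schwarz, and then the midpoint bound for a convex function,

$$
\sum_jc_jr_j^2\le\sum_jc_j(r_j')^2\le\int_0^S(2s)^2\,ds=\tfrac43S^3 .
$$

Solving the left inequality of (8) for $1/c_j$ gives $2P/N\le c_j\big(r_j+\sqrt{r_j^2+4\rho P}\big)$. Sum over $j$ and apply Cauchy–Schwarz. With $\sigma=S^2/P$ we obtain

$$
2\le\sigma+\sqrt{\tfrac43\sigma^2+4\rho\sigma}.
$$

If $\sigma\le1$, squaring gives $1\le\sigma(1+\rho+\sigma/12)\le\frac{13}{12}\sigma(1+\rho)$. So $\sigma\ge\frac{12}{13(1+\rho)}$, and this also holds if $\sigma>1$. Therefore $d^2S^2\ge\frac{12}{13}PH$. ∎

### A.4 Proof of Theorem 2

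Under CT($c$), write $s=\|Z\|_{\rm op}$ and $\lambda=s^2$, and take $\hat x$ and $v$ as in Lemma 3. Then $a_j=v_j^2$ and $\sum_ja_j=\lambda$. Thus the gradient step lowers $F=\sum_j\|z_j\|^2/\alpha_j$ by $\lambda$. The noise step raises $F$ by $R$ in expectation.

**Part (iii).** Since $F\ge0$, the long-run average of $\mathbb E\lambda$ is at most $R$. For $c=\mathbf 1$ we have $R\le2dN/(2-h)$ and $\sum_j\|u_j\|^2\le n\lambda$. This proves the first inequality. Projection cannot raise $F$, so the argument also covers projected learners. Proposition 1 gives

$$
\mathcal E^*\ge\tfrac6{13}H\ge\tfrac2{13}dn, \tag{9}
$$

which proves the second inequality.

**Part (ii).** Under the cyclic teacher, the second moment of a coordinate of $u_j$, just before that coordinate is taught, tends to $2dg_j/\alpha_j=d(1+\mu_j)$. For $0\le k<d$, it is smaller by $2kg_j$ at $k$ rounds earlier. Summing over the coordinates gives

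$$
\mathcal E=\frac{d^2}N\sum_j\frac{1+\mu_j^2}{1+\mu_j}+dg_{\rm avg}.
$$

Let $c=c^*$. Symmetrization gives $\sum_j\mu_j^2c_jr_j=(\sum_j\mu_jc_j)^2$. Together with (2) and (5), this yields

$$
\mathcal E-\mathcal E^*=d^2(d+1)\sum_j(1+\mu_j^2)c_j^2 .
$$

Sum the right inequality of (8) over the $k$ largest weights and use (5). It follows that the square of the $k$-th largest weight is at most $1/(N(d+1+k))$. Hence $\mathcal E-\mathcal E^*\le2d^2\rho\ln(1+1/\rho)$. Now apply (9) with $n=d$.

**Part (i).** We first pass to stationarity, for any positive $c$. Harris's theorem (Hairer and Mattingly 2011) concerns a Markov kernel $\mathsf P$ and a function $V\ge0$. Suppose that $\mathsf PV\le\delta V+L$ with $\delta<1$, and that on each sublevel set of $V$ the transition laws dominate a common nonzero measure. Then there is a unique stationary law, and expectations of functions bounded by a multiple of $1+V$ converge to their finite stationary values.

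Since $\lambda\ge\alpha_{\min}F/n$, the drift condition holds for $V=F^p$ for every $p\ge1$. The Gaussian noise gives the second condition. So the stationary law has all moments, and $\mathcal E$ is the stationary error.

From now on $Z^t$ is stationary. Balancing $\|z_j\|^2$ gives

$$
\mathbb Ev_j^2=a_j^*,\qquad\mathbb E\lambda=R. \tag{10}
$$

Take $c=c^*$ and let $\lambda'=\sum_jq_jv_j^2$. Balancing $\Phi$ with Lemmas 2 and 3 gives $2\,\mathbb Eb_{\rm avg}=\mathbb E\lambda^2+\mathbb E\lambda'^2$. By (4) and (10),

$$
\mathcal E=\mathcal E^*+\tfrac12\big(\operatorname{Var}\lambda+\operatorname{Var}\lambda'\big). \tag{11}
$$

It remains to bound these variances. Write $\tau_j^2=2g_jc_j$ for the noise variance of each entry of $z_j$. Then $R=d\sum_j\tau_j^2/\alpha_j$.

**Lemma 4.** $\mathbb E\lambda^3\le(15\kappa^3R)^3$.

*Proof.* Let $\tilde G_{ij}=G_{ij}/\alpha_{ij}$. We balance $\operatorname{tr}\tilde G^3$. The matrix $(1/\alpha_{ij})=\sum_{k\ge0}(q_i^kq_j^k)$ is positive semidefinite. Hence so are $\tilde G$ and its value $B=\tilde G-vv^\top$ after the gradient step. With $\hat v=v/\|v\|$,

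$$
\operatorname{tr}\tilde G^3-\operatorname{tr}B^3=3v^\top B^2v+3\lambda v^\top Bv+\lambda^3\ge\lambda(\hat v^\top B\hat v+\lambda)^2=\lambda(\hat v^\top\tilde G\hat v)^2 .
$$

Since $G\succeq vv^\top$, the Schur product theorem gives $\hat v^\top\tilde G\hat v\ge\lambda^{-1}\sum_{i,j}v_i^2v_j^2/\alpha_{ij}\ge\lambda/\alpha_{\max}$. So the gradient step removes at least $\lambda^3/\alpha_{\max}^2$.

Realize the noise step by a Brownian motion run for unit time. The drift of $G_{ij}$ is $d\tau_j^2\delta_{ij}$. The covariation rate of $G_{ij}$ and $G_{jk}$ is

$$
\tau_j^2\big(G_{ik}+\delta_{jk}G_{ij}+\delta_{ij}G_{jk}\big)+\delta_{ik}\tau_i^2G_{jj}.
$$

Apply Itô's formula to $\operatorname{tr}\tilde G^3=\sum_{i,j,k}G_{ij}G_{jk}G_{ki}/(\alpha_{ij}\alpha_{jk}\alpha_{ki})$. Each drift term is a nonnegative multiple of a squared entry of $G$, or of a product of two diagonal entries. So the drift is at most

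$$
\frac3{\alpha_{\min}^3}\sum_j\tau_j^2\Big[(d+2)(G^2)_{jj}+\operatorname{tr}G^2+G_{jj}\operatorname{tr}G\Big]\le\frac{15\,\alpha_{\max}R}{\alpha_{\min}^3}\,\|Z\|_{\rm op}^4 .
$$

Here we used $\operatorname{rank}G\le d$ and $3d+2\le5d$.

During the noise step, $\|Z\|_{\rm op}^4$ is a submartingale whose final expectation is $\mathbb E\lambda^2$. Stationarity therefore gives $\mathbb E\lambda^3\le15\kappa^3R\,\mathbb E\lambda^2\le15\kappa^3R\,(\mathbb E\lambda^3)^{2/3}$. ∎

**Lemma 5.** *We have $\operatorname{Var}s\le(h+33\kappa/\sqrt m)R$. For equal rates, $\operatorname{Var}s\le4R/\sqrt m$.*

*Proof.* We couple $s_t$ to a process $\tilde s_t$ started at zero, and use

$$
\operatorname{Var}s\le2\,\mathbb E(s_t-\tilde s_t)^2+2\operatorname{Var}\tilde s_t. \tag{12}
$$

The last term is controlled by the Gaussian Poincaré inequality, $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.

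*General rates.* Let $D=\operatorname{diag}(g_j)$ and $|M|=\|MD^{-1/2}\|_F$. The chain is

$$
Z^{t+1}=Z^t-A^tD+\Xi^t,\qquad A^t=\hat xv^\top,
$$

where $\Xi^t$ has columns $\tau_j\xi_j^t$. Define a proximal chain with the same noise by

$$
X^0=0,\qquad\tilde Z^t=\arg\min_M\big\{\tfrac12\|M\|_{\rm op}^2+\tfrac12|M-X^t|^2\big\},\qquad X^{t+1}=\tilde Z^t+\Xi^t .
$$

Put $\tilde s_t=\|\tilde Z^t\|_{\rm op}$. We have $\tilde Z=X-\tilde AD$, where $\tilde A$ is a subgradient of $\frac12\|\cdot\|_{\rm op}^2$ at $\tilde Z$. Thus $\tilde A$ has nuclear norm $\tilde s$ and $\langle\tilde A,\tilde Z\rangle=\tilde s^2$. The same relations hold for $A$, $Z$ and $s$. Duality of the nuclear and operator norms gives

$$
\langle Z-\tilde Z,A-\tilde A\rangle\ge(s-\tilde s)^2 .
$$

The difference $\Delta^t=Z^t-X^t$ satisfies $\Delta^{t+1}=\Delta^t-(A-\tilde A)D$ and $\Delta^t=Z-\tilde Z-\tilde AD$. Expanding the square,

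$$
\begin{aligned}
|\Delta^{t+1}|^2&=|\Delta^t|^2-2\langle Z-\tilde Z,A-\tilde A\rangle+\|AD^{1/2}\|_F^2-\|\tilde AD^{1/2}\|_F^2\\
&\le|\Delta^t|^2-2(s_t-\tilde s_t)^2+h\lambda_t .
\end{aligned}
$$

Also $\mathbb E|\Delta^0|^2\le nR/g_{\min}=\kappa nR/h$. Sum over the first $\lceil n\sqrt m/h\rceil$ rounds. It follows that some deterministic $t\le n\sqrt m/h$ has

$$
2\,\mathbb E(s_t-\tilde s_t)^2\le(h+\kappa/\sqrt m)R.
$$

Proximal maps are nonexpansive in the norm $|\cdot|$ that defines them, and $\|M\|_{\rm op}\le\sqrt h\,|M|$. So $\tilde s_t$ is $\sqrt{2hc_{\max}}$-Lipschitz in the standard Gaussian noise of each of the $t$ earlier rounds. By the Poincaré inequality, Lemma 1 and $Nd=nm$,

$$
\operatorname{Var}\tilde s_t\le2thc_{\max}\le16\kappa R/\sqrt m .
$$

Now (12) gives the first claim.

*Equal rates.* All the $\tau_j$ equal one value $\tau$, with $\tau^2=\alpha R/(nm)$. The gradient step multiplies the top singular value of $Z$ by $q$ and leaves the others unchanged. By orthogonal invariance of the noise, the ordered singular values evolve in law as

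$$
\mathbf s^{t+1}=\operatorname{sv}\big(\operatorname{diag}(q\mathbf s_1^t,\mathbf s_2^t,\dots,\mathbf s_n^t)+\Xi^t\big),
$$

where the diagonal matrix is $d\times N$. Run a stationary copy $\mathbf s$, and a copy $\tilde{\mathbf s}$ started at zero, with the same noise. Call their first coordinates $s_t$ and $\tilde s_t$. Mirsky's inequality, $\|\operatorname{sv}(M)-\operatorname{sv}(M')\|\le\|M-M'\|_F$, gives

$$
\|\mathbf s^{t+1}-\tilde{\mathbf s}^{t+1}\|^2\le\|\mathbf s^t-\tilde{\mathbf s}^t\|^2-\alpha(s_t-\tilde s_t)^2 .
$$

Since $\mathbb E\|\mathbf s^0\|^2\le nR$, some $t\le n\sqrt m/\alpha$ has $\mathbb E(s_t-\tilde s_t)^2\le R/\sqrt m$. Mirsky's inequality also shows that $\tilde s_t$ is $\tau$-Lipschitz in the standard Gaussian noise of each earlier round. Hence $\operatorname{Var}\tilde s_t\le t\tau^2\le R/\sqrt m$. Apply (12). ∎

We now finish part (i). By Cauchy–Schwarz,

$$
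\operatorname{Var}\lambda\le\mathbb E\big(s^2-(\mathbb Es)^2\big)^2\le\mathbb E\big[|s-\mathbb Es|\,(s+\mathbb Es)^3\big]\le8\sqrt{\operatorname{Var}s\cdot\mathbb E\lambda^3}.
$$

Lemmas 4 and 5 bound this by $C\kappa^5(h^{1/2}+m^{-1/4})R^2$, and by $Cm^{-1/4}R^2$ for equal rates.

For equal rates, $\lambda'=q\lambda$. In general $0\le\lambda-\lambda'\le h\lambda$, so

$$
\operatorname{Var}\lambda'\le2\operatorname{Var}\lambda+2h^2\,\mathbb E\lambda^2\le4\operatorname{Var}\lambda+2h^2R^2 .
$$

Substitute into (11) and use $R^2\le2\mathcal E^*$. ∎

### A.5 Proof of Proposition 2

Here $g_1=1$ and $c=(1,\alpha_2)$, with $c_2\le2/\kappa$. We work in stationarity, and implicit constants may depend on $\kappa$. By (10), $\mathbb Eb_j\le\mathbb E\|u_j\|^2\le R/c_j=O(d)$.

Consider the potential $\sum_iG_{2i}^2/\alpha_{2i}$. Since $Gv=\lambda v$, the gradient step lowers it by

$$
2\lambda v_2^2-v_2^2\sum_i\alpha_{2i}v_i^2\;\ge\;\lambda v_2^2 .
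$$

Lemma 2 and (3) then give

$$
\mathbb E[\lambda v_2^2]\le2(d+2)c_2^2(1+\mu_2)\,\mathbb Eb_2+O(d).
$$

The vector $z_1$ is the sum of $\sqrt2\,\xi_1$ and an independent vector. A shifted Gaussian gives a centered ball no more mass than a centered Gaussian does. Since $\lambda\ge\|z_1\|^2$, we get $\Pr(\lambda<d)\le\Pr(\chi_d^2<d/2)=o(1)$.

Because $v_2^2\le\lambda$, we have $\lambda v_2^2\ge dv_2^2-d^2\,\mathbf 1\{\lambda<d\}$. By (10),

$$
\mathbb E[\lambda v_2^2]\ge d^2c_2(1+\mu_2)-o(d^2).
$$

Comparing the two bounds gives $\mathbb Eb_2\ge(1-o(1))\,d/(2c_2)$. Hence $\mathcal E\ge\frac12\mathbb Eb_2\ge(1-o(1))\kappa d/8$. By Theorem 2(iii), CT($\mathbf 1$) has floor at most $4d$. ∎

### A.6 Proof of Theorem 3

Take $c=\mathbf 1$ and $L=2d\sum_jg_j=2dhN'$. The function

$$
\psi(x)=L^2-(L-x)_+^2=2Lx-x^2+(x-L)_+^2
$$

is nondecreasing on $[0,\infty)$ and takes values in $[0,L^2]$. Let $s_1\ge\dots\ge s_n$ be the singular values of $Z$, and put

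$$
\Psi=\sum_i\psi(s_i^2)=2L\|Z\|_F^2-\|G\|_F^2+\sum_i(s_i^2-L)_+^2 .
$$

Any gradient step changes $Z$ by a matrix of rank at most one. Interlacing gives $s_i(Z^-)\ge s_{i+1}(Z)$, so $\Psi$ falls by at most $L^2$.

A sum of one even convex function over the singular values is convex in the matrix (Lewis 1995). So the noise step does not lower the last term of $\Psi$ in expectation. By Lemma 2, it raises $\Psi$ in expectation by at least

$$
2L^2-4\sum_jb_j\Big[(d+1)g_j+\sum_ig_i\Big]\;\ge\;2L^2-4h(N'+d+1)\,N\,b_{\rm avg}.
$$

Since $\Psi$ is bounded,

$$
\liminf_{T\to\infty}\bar b_{\rm avg}\ge\frac{L^2}{4hN(N'+d+1)}=\frac{d^2g_{\rm avg}N'}{N'+d+1}.
$$

The theorem follows from $\mathbb E\|u_j^{t+1}\|^2=\mathbb Eb_j^t+dg_j$. ∎

### A.7 Proof of Theorem 4

Take $c=c^*$ and $L=\beta\gamma^2D_{\mathcal W}^2$. Projection multiplies each $u_j$ by a number in $(0,1]$. It therefore cannot raise $\Phi$, and (7) still holds. All the averages are now bounded. Pass to a sequence of horizons that realizes $\mathcal E$ and along which they all converge, and let bars denote the limits.

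Let $\phi(x)=x-x^2/(2L)$, which has its maximum at $x=L$. The three parts of a round affect $\phi(\|u_j\|^2)$ as follows.

- The gradient step lowers it by at most $\|u_j\|^2-\|u_j^-\|^2$, because $\phi'\le1$.
- By Lemma 2, the noise step raises it in expectation by $2dg_j-2(d+2)g_jb_j/L\ge2dg_j(1-3b_j/L)$.
- The projection does not lower it.

Put $\zeta_j=3\bar b_j/L$. The average of $\|u_j\|^2-\|u_j^-\|^2$ is then at least $2dg_j(1-\zeta_j)$, and it is nonnegative. Consequently

$$
\bar a_j\ge a_j^*(1-\zeta_j)_+,\qquad\mathcal E\ge\bar b_{\rm avg}+dg_{\rm avg}-2dh\,\zeta_{\rm avg}.
$$

We have $(1-\zeta_i)_+(1-\zeta_j)_+\ge1-\zeta_i-\zeta_j$, and Lemma 1 gives $a_j^*\le16\kappa R/N$. So (7) yields

$$
2\bar b_{\rm avg}\ge Q(a^*)-4R\sum_ja_j^*\zeta_j\ge Q(a^*)-64\kappa R^2\zeta_{\rm avg}.
$$

Using (4) and $h\le\kappa g_{\rm avg}$, we obtain $\mathcal E\ge(1-64\kappa\zeta_{\rm avg})\,\mathcal E^*$.

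If $\mathcal E\ge\mathcal E^*$ there is nothing to prove. Otherwise $\bar b_{\rm avg}\le\mathcal E+dg_{\rm avg}\le2\mathcal E^*$, so $\zeta_{\rm avg}\le6\mathcal E^*/L$. The theorem holds with $C=384$. ∎

### A.8 Proof of Corollary 1

For any one group, the noise of the other groups counts as private randomness of the teacher. So Theorem 1 and Proposition 1 apply to each group. If the group sizes are $N_1,\dots,N_K$, Cauchy–Schwarz gives

$$
\sum_k\frac{N_k}N\cdot\frac{N_kd^2}{N_k+d+1}\ge\frac{Nd^2}{N+K(d+1)}=H_K,
$$

with equality for equal sizes. This proves both lower bounds. For the upper bounds, teach each group with its own balancing weights, and apply Theorem 2(i) and Proposition 1. ∎
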